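# Barely No Regrets: The Limits of Distributed Power Control under Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Foschini–Miljanic (FM) power control scheme gives each user of a time-varying network no regret against the interference that it happens to receive. This does not say whether the network as a whole meets its quality of service (QoS) requirements at a reasonable cost. We study the *network regret* over $T$ slots: the largest cumulative QoS deficit or excess energy of any link, with energy measured against the concave envelope of the optimal fixed power. Channel states lie in a compact convex set, each is strictly feasible under the power caps, and their sequence is arbitrary but fixed in advance. For links that observe only their own interference and share a random seed with $N$ possible values, we show that the optimal worst-case rate is $\Theta(T/\min\{N,\log T\})$. The upper bound holds on every such network, with a network-dependent constant, and is attained by FM with a common random step size. The lower bound holds for all distributed policies on one network of six links, where a central controller attains $O(\sqrt T)$. Without shared randomness, every distributed policy has linear regret on that network.**

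## I. Introduction

Distributed power control rests on a strong fact about static channels. If the signal to interference-plus-noise ratio (SINR) targets of a network can be met at all, the iteration of Foschini and Miljanic [1] converges to the least powers that meet them, although each link knows only its own SINR. Yates [2] extended this to a broad class of interference models, and Holliday et al. [3] obtained an analogue for stationary random channels.

Mobility and demand need not be stationary, however. Tracking guarantees are available when the variation is suitably restricted [4, 5]. Stiakogiannakis, Mertikopoulos and Touati [6] removed such restrictions by using regret minimization, which had been applied to static channels in [7]. They proved that the FM dynamics give every user no regret against any fixed power. That guarantee is unilateral, because the comparison keeps the interference at the values it actually took. It remains true when the users drive one another's powers to infinity. This can happen even if every channel state, and every average of states, is feasible (Example 1).

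In this paper we ask for a guarantee at the level of the network: all links should meet their requirements on average, with little excess energy. We assume that the states range over a compact convex set of strictly feasible states and do not depend on the users' random choices. We obtain three results.

1. On every such network, FM with a common step size drawn from at most $N$ values has expected network regret $O(T/\min\{N,\log T\})$. It uses no messages and no knowledge of the state set (Theorem 1).
2. On a network of three links, every distributed policy has regret $\Omega(T/\log T)$, even with unlimited shared randomness. Here the energy benchmark is exactly the best fixed profile in hindsight (Theorem 2).
3. On a network of six links, every distributed policy whose shared seed takes $N$ values has regret $\Omega(T/N)$, even with unlimited private randomness (Theorem 3).

The policies in the lower bounds may know the network and use unlimited memory and computation. Thus, in the worst case, no distributed algorithm improves on the rate of randomized FM.

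Our benchmark is the relaxation that Mannor, Tsitsiklis and Yu [8] introduced for a single learner with long-term constraints, building on Blackwell's approachability theorem [9]. The upper bound uses the principle that a bounded sequence is predictable at most time scales, found in the work of Drucker [10], Feige et al. [11], and Qiao and Valiant [12]. Multiscale methods also give the rate $T/\log T$ for high-dimensional Euclidean calibration [13, 14]. Those results concern one forecaster who sees the whole outcome, and calibration has polynomial rates in fixed dimension. Here the dimension is fixed, no link sees the state, and each link's measurements depend on the actions of the others.

The role of the seed parallels that of random codes on arbitrarily varying channels [15], and one step of Theorem 3 borrows the symmetrization argument of that theory [16]. Other borrowed ideas are credited where they are used.

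### Paper Outline

Section II defines the model and the network regret. Section III proves the upper bound and gives variants for an unknown horizon, reactive channels and throughput requirements. Section IV proves the lower bounds, and Section V works out two examples.

## II. System Model and Problem Formulation

Consider $K$ links that share a channel in slots $t=0,\dots,T-1$, where $T\ge2$. Link $k$ transmits with power $p_k\in[0,P_k]$. With channel gains $g_{kj}$ and noise power $\sigma_k^2$, its SINR is

$$\gamma_k=\frac{g_{kk}p_k}{\sigma_k^2+\sum_{j\ne k}g_{kj}p_j}.\tag{1}$$

Given targets $\gamma_k^*$, put $F_{kj}=\gamma_k^*g_{kj}/g_{kk}$ for $j\ne k$, $F_{kk}=0$ and $w_k=\gamma_k^*\sigma_k^2/g_{kk}$. We call $s=(\mathbf F,\mathbf w)$ the *state*. The requirement $\gamma_k\ge\gamma_k^*$ becomes

$$p_k\ge I_k(\mathbf p;s):=(\mathbf{Fp}+\mathbf w)_k.\tag{2}$$

If the spectral radius $\rho(\mathbf F)$ is below $1$, the least solution of (2) is $\mathbf p^*(s)=(\mathbf I-\mathbf F)^{-1}\mathbf w$.

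A *network* consists of the caps $\mathbf P$ and a compact convex set $\mathcal S$ of states with $\mathbf F\ge0$ and $\mathbf w>0$. It is *admissible* if

$$\rho(\mathbf F)<1\quad\text{and}\quad p_k^*(s)<P_k\qquad\text{for all }s\in\mathcal S\text{ and all }k.\tag{3}$$

Powers are chosen before the current state is seen. Independent random states with mean $s$ therefore produce the same expected deficits in (2) as the constant state $s$. Hence feasibility of all averages of states is necessary for meeting (2) in the long run, and (3) adds only strictness.

Nature fixes $s_0,\dots,s_{T-1}\in\mathcal S$, knowing the policy but not its random choices. After slot $t$, link $k$ observes $I_k(t)=I_k(\mathbf p(t);s_t)$. For positive power this equals $p_k\gamma_k^*/\gamma_k$, so it is available from SINR feedback.

In a *distributed policy*, $p_k(t)$ is a measurable function of $I_k(0),\dots,I_k(t-1)$, a private random variable $U_k$, and a shared seed $Z$. The variables $U_1,\dots,U_K,Z$ are independent, and the functions may depend on the network and on $T$. The basic example is FM with step size $\eta\in(0,1/2]$:

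$$p_k(t+1)=\min\{P_k,\ (1-\eta)p_k(t)+\eta I_k(t)\},\qquad p_k(0)=P_k.\tag{FM}$$

Let $\bar s$ be the mean state. The least fixed profile that meets (2) on average is $\mathbf p^*(\bar s)$. In general even a central controller cannot match it (Example 2). Following [8], we use the least concave majorant $b_k$ of $p_k^*$ on $\mathcal S$. It equals $p_k^*$ when $p_k^*$ is concave, and it never exceeds the power needed in the worst static state. The *network regret* is

$$\operatorname{Reg}_T=\max_k\,\max\Big\{0,\ \sum_t[I_k(t)-p_k(t)],\ \sum_tp_k(t)-Tb_k(\bar s)\Big\}.\tag{4}$$

By concavity, regret is *subadditive*: if the slots are split into groups, it is at most the sum of the regrets of the groups.

Finally, let

$$V_T(N)=\inf_{\text{policies}}\ \sup_{s_0,\dots,s_{T-1}}\mathbb E\operatorname{Reg}_T,$$

where the infimum is over distributed policies whose seed takes at most $N$ values. The case $N=1$ means no shared randomness, and $N=\infty$ means an unrestricted seed.

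## III. Power Control and Network Regret Minimization

We first show that one state sequence cannot defeat many step sizes at once.

**Theorem 1.** *For every admissible network there is a constant $C$ such that, for all $T$, $n$ and all state sequences, the regrets of (FM) with step sizes $2^{-1},\dots,2^{-n}$ satisfy*

$$\sum_{j=1}^n\operatorname{Reg}_T(2^{-j})\le C(T+4^n).\tag{5}$$

*In particular, a common step size drawn uniformly from these values, with $n=\min\{N,\lceil\frac12\log_2T\rceil\}$, gives*

$$V_T(N)=O\big(T/\min\{N,\log T\}\big).$$

The proof needs a measure of how much a sequence varies at time scale $1/\eta$. For a $T$-periodic sequence $u$ in a real Hilbert space, let $\Delta u_t=u_{t+1}-u_t$ and let $\hat u(\theta)$ be its unitary discrete Fourier transform. Sums over $t$ run from $0$ to $T-1$. With $\lambda=|e^{i\theta}-1|$, define

$$\mathcal E(u)=\sum_\theta\lambda\|\hat u(\theta)\|^2=\frac4\pi\sum_{n\ge1}\frac1{4n^2-1}\sum_t\|u_{t+n}-u_t\|^2.\tag{6}$$

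The equality follows from the Fourier series of $|\sin(\theta/2)|$. The second expression shows that applying an $L$-Lipschitz map to the terms of $u$ multiplies $\mathcal E(u)$ by at most $L^2$. The first expression and the Cauchy–Schwarz inequality give

$$\Big|\sum_t\langle u_t,\Delta v_t\rangle\Big|^2\le\mathcal E(u)\mathcal E(v),\qquad \mathcal E(u)^2\le\sum_t\|u_t\|^2\sum_t\|\Delta u_t\|^2.\tag{7}$$

Given $f_0,\dots,f_{T-1}$, extended periodically, let $a$ and $m$ be the periodic moving averages defined by

$$\Delta a_t=\eta(f_t-a_t),\qquad\Delta m_t=\eta(a_t-m_t).\tag{8}$$

Both consist of convex combinations of the $f_t$ and have the same mean as $f$. With $r=a-m$,

$$\eta(f_t-m_t)=\Delta(a+m)_t=\Delta r_t+2\eta r_t.\tag{9}$$

We have $\hat a=H_\eta\hat f$ and $\hat m=H_\eta\hat a$, where $H_\eta=\eta/(e^{i\theta}-1+\eta)$. For $\eta\le1/2$,

$$|H_\eta|^2=\frac{\eta^2}{\eta^2+(1-\eta)\lambda^2},\qquad\frac\lambda\eta|H_\eta|^2\le\min\Big\{\frac\lambda\eta,\frac{2\eta}\lambda\Big\}.\tag{10}$$

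Put $Q_\eta(f)=\mathcal E(a)/\eta$. Using $r=\Delta m/\eta$, and summing (10) over dyadic $\eta$, we obtain

$$\mathcal E(m)\le\mathcal E(a)=\eta Q_\eta,\qquad\sum_t\|r_t\|^2\le2Q_\eta,\qquad\sum_{j\ge1}Q_{2^{-j}}\le6\sum_t\|f_t\|^2.\tag{11}$$

The next lemma shows that $Q_\eta$ controls the errors of a closed feedback loop. Let $\mathcal X\subset\mathbb R^K$ be a compact box and let $|\cdot|$ be the maximum norm. Let $\mathcal H$ be a Hilbert space of vector fields on $\mathcal X$ whose norm dominates the $C^2$ norm. Let $\mathcal M\subset\mathcal H$ be compact and convex. Assume that there are $\kappa,\delta>0$ such that every $m\in\mathcal M$ satisfies:

- **(A1)** $\partial_jm_k\ge0$ for $j\ne k$, and $\sum_j\partial_jm_k\le-\kappa$, throughout $\mathcal X$.
- **(A2)** $m$ has a zero $z(m)\in\mathcal X$ at distance at least $\delta$ from the boundary.

**Lemma 1.** *Let $T\ge1$, $f_0,\dots,f_{T-1}\in\mathcal M$, $0<\eta\le1/2$ and $x_0\in\mathcal X$. Suppose that*

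$$x_{t+1}=\operatorname{clip}_{\mathcal X}\big(x_t+\eta f_t(x_t)+\zeta_t\big),\qquad|\zeta_t|\le C_0\eta^2,$$

*where clipping is coordinatewise. Put $z_t=z(m_t)$ and $W=Q_\eta(f)+\eta T+\eta^{-2}$. Then, for every $h\in C^1(\mathbb R)$, $\phi\in C^2(\mathcal X)$ and $k$,*

$$\sum_t|x_t-z_t|^2+\Big|\sum_th(x_{t,k})f_{t,k}(x_t)\Big|+\Big|\sum_t[\phi(x_t)-\phi(z_t)]\Big|\le CW,\tag{12}$$

*where $C$ is independent of $T$, $\eta$, $x_0$ and the sequences $f$ and $\zeta$.*

*Proof:* Choose $\eta_0>0$ with $\eta_0|\partial_km_k|\le1$ on $\mathcal X$ for all $m\in\mathcal M$ and all $k$. If $\eta>\eta_0$, the claim is trivial because $W\ge\eta_0T$. Assume $\eta\le\eta_0$.

If $A$ is an average of Jacobians of fields in $\mathcal M$, then $\mathbf I+\eta A$ is nonnegative with row sums at most $1-\kappa\eta$. In the induced norm, therefore,

$$\|\mathbf I+\eta A\|\le1-\kappa\eta,\qquad\|A^{-1}\|\le1/\kappa.$$

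It follows that $z(m)$ is unique and that $|z(m)-z(m')|\le\|m-m'\|/\kappa$. In particular, $|\Delta z_t|\le C\eta\|r_t\|$.

Write $d_t=x_t-z_t$ and $x_{t+1}=x_t+\eta f_t(x_t)+\zeta_t-o_t$, where $o_t$ is the clipped amount. Each of $|o_t|$, $|\Delta x_t|$ and $\|\Delta r_t\|$ is $O(\eta)$.

*Step 1: tracking.* As in classical averaging theory, we subtract a corrector and set $e_t=d_t-r_t(x_t)$. We have $m_t(x_t)=A_td_t$ for an averaged Jacobian $A_t$. By (9),

$$\begin{aligned}e_{t+1}+o_t={}&(\mathbf I+\eta A_t)e_t+\eta(A_t+2\mathbf I)r_t(x_t)-\Delta z_t\\&+r_{t+1}(x_t)-r_{t+1}(x_{t+1})+\zeta_t.\end{aligned}$$

All terms after the first are $O(\eta\|r_t\|+\eta^2)$.

If $\|r_{t+1}\|\le\delta$, then (A2) gives $o_{t,k}e_{t+1,k}\ge0$ for every $k$, so $|e_{t+1}|\le|e_{t+1}+o_t|$. Otherwise $|o_t|\le C\eta\|r_{t+1}\|$. In both cases,

$$|e_{t+1}|\le(1-\kappa\eta)|e_t|+C\eta(\|r_t\|+\eta).$$

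Convexity of the square gives

$$|e_{t+1}|^2\le(1-\kappa\eta)|e_t|^2+C\eta(\|r_t\|^2+\eta^2).$$

Summing and using (11), we get $\sum_t|d_t|^2\le CW$.

*Step 2: deficits.* Clipping forces $|d_{t+1}|\ge\delta$, so $|o_t|\le C\eta|d_{t+1}|^2$. Consequently,

$$f_t(x_t)=\Delta x_t/\eta+\nu_t,\qquad\sum_t|\nu_t|\le CW.\tag{13}$$

Taylor's formula for a primitive of $h$ gives $\sum_th(x_{t,k})\Delta x_{t,k}=O(1+\eta^2T)$. This bounds the second term of (12).

*Step 3: regularity of the trajectory.* Extend $x_0,\dots,x_{T-1}$ periodically. This changes one increment by $O(1)$, so (13) remains true. We claim that

$$\mathcal E(x)\le C\eta W.\tag{14}$$

The point $y_t=z_t+r_t(z_t)$ is a Lipschitz function of $(a_t,m_t)$, so $\mathcal E(y)\le C\eta W$. Step 1 gives $\sum_t|x_t-y_t|^2\le CW$.

For $t\le T-2$, equation (9) and $m_t(z_t)=0$ show that both $\Delta x_t$ and $\Delta y_t$ equal

$$(\Delta r_t)(z_t)+O\big(\eta(|d_t|+|d_{t+1}|+\|r_t\|+\eta)\big).$$

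The remaining increment is bounded, and $\eta^2W\ge1$. Hence $\sum_t|\Delta(x-y)_t|^2\le C\eta^2W$. By (7), $\mathcal E(x-y)\le C\eta W$, which proves (14).

*Step 4: cancellation of first-order errors.* Define the bounded Lipschitz map

$$\beta(m)=Dm(z(m))^{-\top}\nabla\phi(z(m)).$$

Expanding $\phi$ and $m_t$ at $z_t$ gives

$$\phi(x_t)-\phi(z_t)=\beta(m_t)\cdot m_t(x_t)+O(|d_t|^2).$$

Let $\Lambda(m,x)\in\mathcal H$ represent the functional $v\mapsto\beta(m)\cdot v(x)$. It is Lipschitz in $(m,x)$. By (9) and (13),

$$\sum_t\beta(m_t)\cdot m_t(x_t)=\frac1\eta\sum_t\beta(m_t)\cdot\Delta x_t-\frac1\eta\sum_t\langle\Lambda(m_t,x_t),\Delta(a+m)_t\rangle+O(W).$$

By (11) and (14), each of the sequences $\beta(m)$, $x$, $\Lambda(m,x)$ and $a+m$ has $\mathcal E\le C\eta W$. So (7) bounds the right side by $CW$ in absolute value. ■

*Proof of Theorem 1:* Let $\underline w>0$ be the least noise coordinate over $\mathcal S$. Use the variables $x_k=\log p_k$ on the box $\prod_k[\log(\underline w/2),\log P_k]$, and define

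$$f^s_k(x)=e^{-x_k}I_k(e^x;s)-1.$$

The map $s\mapsto f^s$ is affine, so its image $\mathcal M$ is compact, convex and finite-dimensional. The off-diagonal derivatives are $F_{kj}e^{x_j-x_k}\ge0$, and the row sums are $-w_ke^{-x_k}$. This gives (A1). The zero is $\log\mathbf p^*(s)$, so (A2) follows from (3), $\mathbf p^*\ge\mathbf w$ and compactness.

Under (FM), powers stay at least $\underline w$. Before capping, $x_k$ increases by $\log(1+\eta f_k^{s_t}(x))=\eta f_k^{s_t}(x)+O(\eta^2)$. Thus Lemma 1 applies.

The choice $h=\exp$ gives $\sum_t[I_k(t)-p_k(t)]\le CW$. Moreover, $m_t=f^{\tilde s_t}$ for states $\tilde s_t\in\mathcal S$ with mean $\bar s$. The choice $\phi(x)=e^{x_k}$ and Jensen's inequality give

$$\sum_tp_k(t)\le\sum_tp_k^*(\tilde s_t)+CW\le Tb_k(\bar s)+CW.$$

Therefore

$$\operatorname{Reg}_T(\eta)\le C\big(Q_\eta(f)+\eta T+\eta^{-2}\big).\tag{15}$$

Summing over $\eta=2^{-j}$ and using (11) proves (5). The stated choice of $n$ has $4^n\le4T$. ■

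*Remark 1.* Taking $h=1$ gives the same bound for $\sum_t(\gamma_k^*(t)/\gamma_k(t)-1)$. So the targets are also met in the harmonic mean. The first term of (12) describes how this happens: the powers track the optimal profile of a moving average of the states.

With more shared randomness, one can remove the need for a known horizon or for a sequence fixed in advance. Lemma 1 also applies to nonlinear QoS measures.

**Proposition 1.** *Allow an unrestricted shared seed.*

*(a) On every admissible network, a distributed policy that does not know $T$ has $\operatorname{Reg}_T=O(T/\log T)$ almost surely, for each fixed infinite state sequence.*

*(b) On every admissible network, a distributed policy has $\mathbb E\operatorname{Reg}_T=O(T/\log T)$ even if $s_t$ may depend on all powers used before slot $t$.*

*(c) Let the gains, noise powers and rate targets $R_k^*$ range over a compact set $\Omega$ on which $g_{kk},\sigma_k^2,R_k^*>0$. Suppose that for each probability law on $\Omega$, some fixed profile $\mathbf p<\mathbf P$ satisfies $\mathbb E\log(1+\gamma_k)\ge\mathbb ER_k^*$ for all $k$. Draw $\eta$ as in Theorem 1 with $N=\infty$, start from $\mathbf P$, and set*

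$$p_k(t+1)=\min\big\{P_k,\ p_k(t)\,e^{\eta R_k^*(t)}(1+\gamma_k(t))^{-\eta}\big\}.$$

*Then, for every fixed sequence in $\Omega$,*

$$\mathbb E\max_k\Big|\sum_t[R_k^*(t)-\log(1+\gamma_k(t))]\Big|=O(T/\log T).$$

*Proof:* (a) Restart the policy of Theorem 1 with independent seeds on frames of lengths $2,3,4,\dots$. The frame of length $n$ has regret $O(n)$ and expected regret $O(n/\log n)$. By Hoeffding's inequality and the Borel–Cantelli lemma, the total over the first $n$ frames almost surely exceeds its mean by $O(n^{7/4})$. Now use subadditivity and $T\asymp n^2$.

(b) Let $n=\lceil\frac14\log_2T\rceil$. Each link stores $n$ power levels. In slot $t$, a fresh shared index $J_t$ is drawn uniformly from $\{1,\dots,n\}$. Every link transmits at its level $J_t$ and updates only that level, by (FM) with step size $2^{-J_t}$.

Let $f^{(j)}$ be the subsequence of fields in the slots with $J_t=j$. By (15) and subadditivity, it suffices to prove

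$$\sum_{j\le n}\mathbb EQ_{2^{-j}}(f^{(j)})\le C(T/n+4^n).\tag{16}$$

For $i\ge0$, let $a^i$ be the average $a$ in (8) with $\eta=2^{-i}$. For $i\ge1$, put $D_i(f)=\sum_t\|a^i_t-a^{i-1}_t\|^2$. Direct calculation gives $|H_\eta-H_{2\eta}|\asymp\min\{\lambda/\eta,\eta/\lambda\}$ for $\eta\le1/2$. Together with (10), this yields

$$\sum_iD_i(f)\le C\operatorname{length}(f),\qquad Q_{2^{-j}}(f)\le C\sum_i2^{-|i-j|}D_i(f).\tag{17}$$

Starting from a common point of $\mathcal M$, define

$$\Delta\alpha^{ij}_t=2^{-i}\mathbf 1\{J_t=j\}(f_t-\alpha^{ij}_t).$$

After $l$ updates, this differs from the corresponding periodic average of $f^{(j)}$ by $O((1-2^{-i})^l)$. Thus each of the quantities $D_i(f^{(j)})$ and $\sum_t\mathbf 1\{J_t=j\}\|\alpha^{ij}_t-\alpha^{i-1,j}_t\|^2$ is at most twice the other plus $C2^i$.

Given the past and $f_t$, the increment of $\alpha^{ij}_t-\alpha^{i1}_t$ has mean $-(2^{-i}/n)(\alpha^{ij}_t-\alpha^{i1}_t)$ and second moment $O(4^{-i}/n)$. By induction, $\mathbb E\|\alpha^{ij}_t-\alpha^{i1}_t\|^2\le C2^{-i}$. Since $J_t$ is independent of these averages at time $t$,

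$$\mathbb ED_i(f^{(j)})\le C\big(\mathbb ED_i(f^{(1)})+2^{-i}T/n+2^i\big).$$

Insert this into (17) for $i\le2n$, and note that $f^{(1)}$ has expected length $T/n$. The terms with $i>2n$ contribute $O(2^{-n}T)$ in total. This proves (16).

(c) For $\omega\in\Omega$, take $f_k^\omega(x)=R_k^*-\log(1+\gamma_k(e^x))$. Choose $\ell<\min_k\log P_k$ so that $f_k^\omega(x)>0$ whenever $x_k\le\ell$. Let $L\ge1$ bound $|f^\omega|$ for all powers up to $\mathbf P$, and use the box $\prod_k[\ell-L,\log P_k]$. Its lower faces are never reached.

Let $\mathcal H$ be a Sobolev space of order greater than $K/2+2$, with its norm rescaled, and let $\mathcal M$ be the set of mixtures of the $f^\omega$. The off-diagonal derivatives are nonnegative, and the row sums are

$$-\frac{\gamma_k}{1+\gamma_k}\cdot\frac{\sigma_k^2}{\sigma_k^2+\sum_{j\ne k}g_{kj}p_j}.$$

So (A1) holds by compactness.

For $m\in\mathcal M$, take the profile $\mathbf p$ supplied by the hypothesis. The map $x\mapsto x+\eta_0m(x)$ is a monotone contraction of the order interval $[\ell\mathbf 1,\log\mathbf p]$ into itself. Its fixed point is an interior zero of $m$ and depends continuously on $m$. This gives (A2). Apply Lemma 1 with $h=1$ and sum over $\eta$ as before. ■

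## IV. The Limits of Distributed Power Control

We now turn to arbitrary distributed policies. All direct gains and targets in this section equal $1$. For sequences of length $T$, we write $\langle u,v\rangle=T^{-1}\sum_tu_tv_t$ and $\|u\|_1=T^{-1}\sum_t|u_t|$, and we put $\mathcal B=[-1,1]^T$. A map $\Pi$ on $\mathcal B$ is *strictly causal* if $(\Pi u)_t$ depends only on $u_0,\dots,u_{t-1}$. Such maps need not be linear.

The network $\mathcal N_3$ has states indexed by $u,v\in[-1,1]$, caps $(4,4,10)$, and

$$I_1=2+u,\qquad I_2=2+v,\qquad I_3=(1+v)p_1+(1-u)p_2+1.\tag{18}$$

Its optimal profile is $\mathbf p^*=(2+u,\ 2+v,\ 5-u+3v)$. Thus the network is admissible, and $b_k=p_k^*$ because this profile is affine.

**Theorem 2.** *On $\mathcal N_3$, for every $T\ge2$,*

$$V_T(\infty)\ge\frac{T}{85\lceil\log_2T\rceil}.$$

*Proof:* Suppose that a policy has expected regret at most $\varepsilon T$ on every sequence. Put $q_1=p_1-2$ and $q_2=p_2-2$. Links 1 and 2 observe only $u$ and $v$ respectively. Hence $\Pi_1u=\mathbb Eq_1$ and $\Pi_2v=\mathbb Eq_2$ define strictly causal maps from $\mathcal B$ to $[-2,2]^T$. The deficit and energy bounds of these links give

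$$|\langle1,\Pi_1u-u\rangle|\le\varepsilon,\qquad|\langle1,\Pi_2v-v\rangle|\le\varepsilon.\tag{19}$$

For link 3,

$$I_3-p_3^*=(q_1-u)+(q_2-v)+vq_1-uq_2.$$

The left side has expected time average at most $2\varepsilon$. So $\langle\Pi_1u,v\rangle-\langle u,\Pi_2v\rangle\le4\varepsilon$. The four values of this expression at $(\pm u,\pm v)$ sum to zero, and therefore

$$|\langle\Pi_1u,v\rangle-\langle u,\Pi_2v\rangle|\le12\varepsilon\qquad(u,v\in\mathcal B).\tag{20}$$

The second term is linear in $u$. Maximizing over $v$, we find that whenever the $u^i$ and $\sum_ic_iu^i$ lie in $\mathcal B$,

$$\Big\|\Pi_1\Big(\sum_ic_iu^i\Big)-\sum_ic_i\Pi_1u^i\Big\|_1\le12\varepsilon\Big(1+\sum_i|c_i|\Big).\tag{21}$$

The rest is a nonlinear counterpart of the logarithmic growth of triangular truncation [17]. Divide time into blocks of length $2^n$, truncating at $T$. Let $\xi^n$ equal an independent uniform sign on each block, and put $\Gamma_n=\mathbb E\langle\Pi_1\xi^n,\xi^n\rangle$. Strict causality gives $\Gamma_0=0$. For $L=\lceil\log_2T\rceil$, the sequence $\xi^L$ is constant, so (19) gives $\Gamma_L\ge1-\varepsilon$.

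Write $\xi^{n+1}=f+g$, where $f$ is supported on the first $2^n$ slots of each block and $g$ on the others. If $g'$ is an independent copy of $g$, then $f+g'$ has the law of $\xi^n$. Expand both $\Gamma_{n+1}$ and $\Gamma_n$ by (21). The cross terms between $f$ and $g'$ have mean zero, so

$$\Gamma_{n+1}-\Gamma_n\le\mathbb E\langle\Pi_1g,f\rangle+\mathbb E\langle\Pi_1f,g\rangle+72\varepsilon.$$

In the first half of a block, $g$ has not yet revealed that block's sign. Hence $\mathbb E\langle\Pi_1g,f\rangle=\mathbb E\langle f,\Pi_2g\rangle=0$. By (20), $\mathbb E\langle\Pi_1f,g\rangle\le12\varepsilon$. Thus $\Gamma_{n+1}-\Gamma_n\le84\varepsilon$, and summing gives $1-\varepsilon\le84L\varepsilon$. ■

To show that the seed is needed, we add three links with cap $10$. The states of the resulting network $\mathcal N_6$ have two further parameters, $y\in[0,4]$ and $\chi\in[0,1]$. With $\tilde u=(u+y)/5$, let

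$$\begin{aligned}I_4&=p_1+1+y,&p_4^*&=3+5\tilde u,\\ I_5&=(1+v)p_4/5+(1-\tilde u)p_2+1,&p_5^*&=(18+8v)/5-\tilde u,\\ I_6&=\chi p_1+4-3\chi,&p_6^*&=4+\chi(u-1).\end{aligned}\tag{22}$$

The state is affine in $(u,v,y,\chi)$ and $\mathbf F$ is strictly triangular. The displayed powers are below the caps, so $\mathcal N_6$ is admissible.

**Theorem 3.** *There is an absolute constant $c>0$ such that $V_T(N)\ge cT/N$ on $\mathcal N_6$ for all $T\ge2$ and $N\ge1$. Consequently, on this network and uniformly in $T$ and $N$,*

$$V_T(N)=\Theta\big(T/\min\{N,\log T\}\big).$$

We will show that, without a seed, small regret forces the mean response of link 1 to resemble a conditional expectation. The following lemma rules this out, with a constant that does not depend on $T$.

**Lemma 2.** *There is an absolute constant $\alpha_0>0$ with the following property. Suppose that $\Pi:\mathcal B\to\mathcal B$ is strictly causal and that, for all arguments in $\mathcal B$,*

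- **(P1)** $\|\Pi(\sum_ic_iu^i)-\sum_ic_i\Pi u^i\|_1\le\alpha(1+\sum_i|c_i|)$,
- **(P2)** $|\langle1,\Pi u-u\rangle|\le\alpha$,
- **(P3)** $\|\Pi\Pi u-\Pi u\|_1\le\alpha$.

*Then $\alpha\ge\alpha_0$.*

The first step of the proof is an approximate form of the lattice argument used to characterize conditional expectations [18]. The rest uses a parity recursion that has no solution determined by the labels of a tree. This idea comes from the theory of endogeny [19], and a related obstruction to approximate equilibria appears in [20].

*Proof:* *Step 1: nearly fixed sequences.* Put $\operatorname{err}(u)=\|\Pi u-u\|_1$. By (P3), $\operatorname{err}(\Pi u)\le\alpha$. By (P2) and $\Pi1\le1$, we have $\operatorname{err}(1)\le\alpha$. By (P1),

$$\operatorname{err}\Big(\sum_ic_iu^i\Big)\le\alpha+\sum_i|c_i|\big(\operatorname{err}(u^i)+\alpha\big).\tag{23}$$

The sequences $1-|u|\pm u$ lie in $\mathcal B$, where absolute values are taken slot by slot. Their images under $\Pi$ are at most $1$. These images are also within $5\alpha+\operatorname{err}(u)$ of $1-\Pi|u|\pm u$ in $\|\cdot\|_1$. It follows that

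$$\|(|u|-\Pi|u|)_+\|_1\le10\alpha+2\operatorname{err}(u).$$

Using (P2) and $\|f\|_1=2\|f_+\|_1-\langle1,f\rangle$, we obtain

$$\operatorname{err}(|u|)\le21\alpha+4\operatorname{err}(u).\tag{24}$$

Let $M=96$ and $\tau_j=2j/M-1$. For $j=1,\dots,M$ and $x,x'\in[-1,1]$, define

$$S_j(x)=M\Big|\frac{x-\tau_{j-1}}2\Big|-M\Big|\frac{x-\tau_j}2\Big|,\qquad\varphi_j(x,x')=S_j\Big(2\Big|\frac{x+x'}2\Big|-1\Big).$$

The function $S_j$ equals $-1$ up to $\tau_{j-1}$, equals $1$ from $\tau_j$ on, and is linear in between. Hence:

- $\varphi_j$ is $M$-Lipschitz in each variable;
- $\varphi_j(x,x')=xx'$ when $x,x'\in\{\pm1\}$;
- for each $(x,x')$, at most one index $j$ has $|\varphi_j(x,x')|<1$.

A bounded number of applications of (23) and (24) gives an absolute constant $C_1$ such that

$$\operatorname{err}\big(\pm\varphi_j(\Pi u,\Pi u')\big)\le C_1\alpha\qquad(u,u'\in\mathcal B).\tag{25}$$

*Step 2: a recursion on a tree.* Give each vertex $\nu$ of the infinite binary tree an independent uniform label $(\xi_\nu,j_\nu)\in\{\pm1\}\times\{1,\dots,M\}$. Denote the root by $\varnothing$ and the children of $\nu$ by $\nu0$ and $\nu1$. Define sequences $u^\nu\in\mathcal B$ by

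$$u^\nu=\xi_\nu\,\varphi_{j_\nu}(\Pi u^{\nu0},\Pi u^{\nu1}).\tag{26}$$

By strict causality, this determines all the sequences by induction on $t$. The value $u_t^\nu$ is a function of the labels at $\nu$ and at its descendants up to $t$ generations below. This function is the same at every vertex.

By (25), $\operatorname{err}(u^\nu)\le C_1\alpha$ for every labeling. So there is a slot $t$ such that

$$\mathbb E|(\Pi u^\nu)_t-u^\nu_t|\le C_1\alpha\qquad\text{for all }\nu.$$

Fix this slot. Let $X_\nu\in\{\pm1\}$ be the sign of $u_t^\nu$, with value $1$ at zero. Since $j_\nu$ is independent of the two subtrees below $\nu$, we have $\mathbb P(u_t^\nu\ne X_\nu)\le1/M$. The Lipschitz bound gives

$$\mathbb E\big|u_t^\varnothing-\xi_\varnothing\varphi_{j_\varnothing}(u_t^0,u_t^1)\big|\le2MC_1\alpha.$$

Put $Y=\xi_\varnothing X_0X_1$. If $u_t^\varnothing,u_t^0,u_t^1$ are all signs and $X_\varnothing\ne Y$, the absolute difference above equals $2$. Therefore

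$$\vartheta:=\mathbb P(X_\varnothing\ne Y)\le3/M+MC_1\alpha.\tag{27}$$

*Step 3: the parity relation often fails.* Let $\mathcal F_n$ be generated by the labels at depth less than $n$, and put

$$G_n=\mathbb E\big[\mathbb E[X_\varnothing\mid\mathcal F_n]^2\big].$$

We have $\mathbb EY=0$. Independence of the two subtrees gives $\mathbb E\big[\mathbb E[Y\mid\mathcal F_{n+1}]^2\big]=G_n^2$. Replacing $Y$ by $X_\varnothing$ changes such a second moment by at most $2\mathbb E|X_\varnothing-Y|=4\vartheta$. Hence

$$G_0\le4\vartheta,\qquad G_{n+1}\le G_n^2+4\vartheta.$$

If $\vartheta\le1/16$, induction gives $G_n\le1/2$ for every $n$. But $X_\varnothing$ is $\mathcal F_{t+1}$-measurable, so $G_{t+1}=1$. Thus $\vartheta>1/16$, and (27) yields $\alpha>1/(32MC_1)$. ■

*Proof of Theorem 3:* First consider a policy with no shared seed and with expected regret at most $\varepsilon T$ on every sequence. Links 1–3 are unchanged, so (19)–(21) hold.

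*Step 1: the response of link 4.* Put $q_4=(p_4-3)/5$. The deficit bounds of links 1 and 4 give $\langle1,\mathbb Eq_4-\tilde u\rangle\ge-\varepsilon$. The function $p_5^*$ is affine, and

$$I_5-p_5^*=(q_4-\tilde u)+(q_2-v)+vq_4-\tilde uq_2.$$

As for link 3, it follows that $\langle\mathbb Eq_4,v\rangle-\langle\tilde u,\Pi_2v\rangle\le4\varepsilon$. By (20), $\langle\mathbb Eq_4-\Pi_1\tilde u,v\rangle\le16\varepsilon$.

Link 4's observations do not depend on $v$, so the same inequality holds with $-v$ in place of $v$. Using (20) again, we get

$$|\langle\mathbb Eq_4,v\rangle-\langle\tilde u,\Pi_2v\rangle|\le28\varepsilon\tag{28}$$

for all sequences $u$, $v$ and $y$.

*Step 2: symmetrization.* Let $\pi[u]$ be the random power sequence of link 1 on input $u$. Compare two ways for nature to choose the states in advance:

- Link 1 receives input $u$, and $y$ is an independent sample of $\pi[0]$.
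- Link 1 receives input $0$, and $y$ is an independent sample of $\pi[u]$.

In both cases link 4 observes $1+\pi[u]+\pi[0]$, with the two random summands independent of each other and of $U_4$. This is where the absence of a shared seed is used. Hence $\mathbb Eq_4$ is the same in both cases.

The means of $\tilde u$ in the two cases are $(u+2+\Pi_10)/5$ and $(2+\Pi_1u)/5$. Average (28) over $y$ in each case and subtract. Since $\|\Pi_10\|_1\le12\varepsilon$ by (20), and $|\Pi_2v|\le2$ in every slot, we obtain

$$|\langle u-\Pi_1u,\Pi_2v\rangle|\le280\varepsilon+24\varepsilon=304\varepsilon.\tag{29}$$

*Step 3: the range of $\Pi_1$.* We have $b_6\le4$ and $I_6-4=\chi(q_1-1)$. Taking $\chi_t=\mathbf 1\{(\Pi_1u)_t>1\}$ gives $\|(\Pi_1u-1)_+\|_1\le2\varepsilon$. Applying this to $-u$ and using (21) gives $\|(-\Pi_1u-1)_+\|_1\le26\varepsilon$.

Let $\Pi u$ be $\Pi_1u$ clipped to $[-1,1]$. This map is strictly causal, and

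$$\|\Pi u-\Pi_1u\|_1\le28\varepsilon.\tag{30}$$

*Step 4: conclusion.* By (19), (21) and (30), properties (P1) and (P2) hold with $\alpha=40\varepsilon$. For (P3), fix $v\in\mathcal B$ and consider

$$\langle\Pi\Pi u,v\rangle,\quad\langle\Pi u,\Pi_2v\rangle,\quad\langle\Pi_1u,\Pi_2v\rangle,\quad\langle u,\Pi_2v\rangle,\quad\langle\Pi u,v\rangle.$$

By (20), (29) and (30), consecutive terms differ by at most $40\varepsilon$, $56\varepsilon$, $304\varepsilon$ and $40\varepsilon$. So (P3) holds with $\alpha=440\varepsilon$. Lemma 2 gives $\varepsilon\ge c:=\alpha_0/440$.

If the seed takes at most $N$ values, one value has probability at least $1/N$. Conditioning on it gives a policy with no shared seed. Since regret is nonnegative, $V_T(N)\ge cT/N$.

The proof of Theorem 2 applies unchanged to $\mathcal N_6$, and Theorem 1 supplies the matching upper bound. ■

*Remark 2.* These rates are caused by decentralization. Blackwell's theorem [9] concerns a bi-affine vector payoff on a product of finite-dimensional compact convex sets, together with a closed convex target. If each move of nature has a reply whose payoff lies in the target, then a deterministic strategy keeps the average payoff within $O(T^{-1/2})$ of it.

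Take the payoff $(I(\mathbf p;s)-\mathbf p,\ \mathbf p,\ s)$, the reply $\mathbf p^*(s)$, and the target $\{(\mathbf d,\mathbf p,s):\mathbf d\le0,\ \mathbf p\le\mathbf b(s),\ s\in\mathcal S\}$. A central controller that sees each state after its slot then has regret $O(\sqrt T)$ whenever $\mathbf b$ is Lipschitz. This covers both networks, since $b_1,\dots,b_5$ are affine and $b_6=4+\min\{0,u+1-2\chi\}$.

## V. Worked Examples

*Example 1: divergence despite unilateral no-regret.* Place $K\ge3$ links on a ring, with unit noise. In mode $k$, link $k$ interferes with link $k+1$ (modulo $K$) with gain $a$, and there is no other interference. A mixture of the modes with weights $\mu_k$ has

$$\rho(\mathbf F)=a\Big(\prod_k\mu_k\Big)^{1/K}\le a/K.$$

So for $a<K$ and large enough caps, the convex hull of the modes is admissible and Theorem 1 applies.

Now run (FM) without caps, from positive powers and with any fixed $\eta$. Let nature cycle through the modes, holding each for $n=\lfloor1/\eta\rfloor$ slots. Across mode $k$,

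$$p_{k+1}(t+n)\ge an\eta(1-\eta)^{n-1}p_k(t)\ge a\Big(\frac n{n+1}\Big)^np_k(t)\ge\frac ae\,p_k(t).$$

The powers grow exponentially when $a>e$. Holding each mode for unit time gives the same factor $a/e$ in the uncapped continuous-time dynamics of [6], where every user has no regret.

Since $a$ scales with the SINR target, the targets supported by Theorem 1 exceed the stability range of uncapped fixed-step FM by a factor of at least $K/e$. That positive switched systems can be unstable despite a stable convex hull is known from [21, 22].

*Example 2: why the benchmark is a concave envelope.* Let $I_1=\theta$ and $I_2=\theta p_1+1$ with $\theta\in[1,3]$, so that $\mathbf p^*=(\theta,1+\theta^2)$. We use a two-phase argument in the manner of [8]. For even $T$, nature plays $\theta=2$ in the first half and $\theta=2\pm1$ in the second. Thus $\bar\theta=2\pm\frac12$.

Let $x$ and $x'$ be the expected mean powers of link 1 in the two halves. Sublinear regret with $\mathbf p^*(\bar s)$ in place of $\mathbf b(\bar s)$ would require

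$$\frac{x+x'}2=\bar\theta+o(1),\qquad\frac{2x+(2\pm1)x'}2\le\bar\theta^2+o(1).$$

One continuation forces $x\ge5/2-o(1)$, and the other forces $x\le3/2-o(1)$. The first half is the same in both, so no causal controller can satisfy both.

## VI. Conclusions

We determined the worst-case rate of network regret for distributed power control on admissible networks with state sequences fixed in advance. With a shared seed of $N$ values, it is $T/\min\{N,\log T\}$, and FM with a common random step size attains it. Without shared randomness, the no-regret property of individual users cannot in general be extended to the network by any distributed algorithm.

The result has two limits. The constant in the upper bound depends on the network, including its size and feasibility margin, and we have not optimized it. The lower bounds concern the linear deficit in (4), on networks with one-way interference and with gains tied to the noise levels. It remains open which networks admit polynomial rates, and whether the bound for throughput requirements is tight.
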